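# Coordinating Inventory Control and Pricing with Fixed Ordering Cost: A Short Proof for the Infinite Horizon Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Chen and Simchi-Levi that a stationary $(s,S,p)$ policy is optimal for the infinite horizon pricing and inventory model with backlogging and a fixed ordering cost, under both the discounted and the average profit criteria. The assumptions are theirs. Demand is nonnegative and has multiplicative and additive noise, expected revenue is concave, holding and shortage costs are convex, and single period profit tends to $-\infty$ at extreme inventory levels. The main step shows that any solution of the optimality *inequality* can be raised to a function that satisfies the same inequality along an $(s,S,p)$ policy. This step serves both criteria, and Fatou's lemma supplies its input from the finite horizon problems. The proof uses no form of $k$-convexity, no infinite horizon optimality equation and no vanishing discount argument.

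## 1 Introduction

A firm that pays a fixed cost for each replenishment has two ways to correct its inventory level: it can place an order, or it can change its price. An $(s,S,p)$ policy coordinates the two in a simple manner. Stock is raised to $S$ whenever it has fallen below $s$, and the price is read off the current stock.

For a fixed price, the optimality of $(s,S)$ policies goes back to Scarf [12], Iglehart [10] and Veinott [14], and Zheng [15] gave a short infinite horizon proof for discrete demand. Federgruen and Heching [4] studied pricing without a fixed cost. Perera and Sethi [11] survey the literature.

Chen and Simchi-Levi showed that $(s,S,p)$ policies can fail to be optimal over a finite horizon [2], and that a stationary one is nevertheless optimal over an infinite horizon [3]. Their proof constructs the best $(s,S)$ policy, shows that an associated function is symmetric $k$-concave, and verifies the optimality equation. It then perturbs the demand to remove a positivity assumption and bounds the parameters of the finite horizon policies. Feng and Chen [7] approach the average profit case through an algorithm for finding the best policy.

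The closest work, and the simplest earlier proof that we know, is that of Huh and Janakiraman [8]. They replace $k$-convexity by a condition on the single period problem, which also accommodates lost sales and several sales levers, and they analyze the optimal discounted profit by comparing sample paths. From a discounted result of this kind, the average criterion is reached through the vanishing discount theory of Schäl [13]; see Huh, Janakiraman and Nagarajan [9] and, for a fixed price, Feinberg and Liang [6]. That route needs the discounted optimality equation, bounds on the relative value functions that are uniform in the discount factor, a Tauberian theorem, and a passage to the limit in the policies.

In this paper we prove the theorem of [3], under its original assumptions, without these ingredients. We start from any upper semicontinuous function that is bounded above and satisfies the optimality inequality. It need not be a value function, and it need only be finite at one point. After normalizing it and applying one dynamic programming step, we replace its negative values on a half-line by zero. Three short estimates show that the result satisfies the inequality along an $(s,S,p)$ policy. They hold with or without discounting. Since so little is required of the starting function, an upper limit of finite horizon profit functions will do, and these functions already bound the profit of every competing policy.

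Several ideas are borrowed. The elimination of the variable cost is Veinott's [14]. The reorder point is located where single period profit equals long-run profit per period, as in [15] and [3]. The interpolation in Case 3 of Theorem 3.1 is a one-period form of the comparison of Huh and Janakiraman [8], and Cases 1 and 2 have counterparts for value functions in [3, 8, 15]. The upper limit of Section 3 is the one applied to vanishing discount factors in [13] and by Feinberg, Kasyanov and Zadoianchuk [5]. Our contribution is the improvement step for inequalities and the resulting direct treatment of both criteria.

Section 2 states the model. Section 3 contains the improvement step, and Section 4 turns it into a bound on profit. Sections 5 and 6 deduce optimality for the discounted and average criteria, and Section 7 concludes.

## 2 The Model

At the start of period $t$ the firm observes its inventory level $x_t$, raises it to $y_t\ge x_t$, and chooses a price $p_t\in[\underline p,\bar p]$. Choosing the price is equivalent to choosing the expected demand $d_t=D(p_t)\in[\underline d,\bar d]$. All maxima over $d$ refer to this interval.

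**Assumption 1** *Demand in period $t$ is $W_t(d_t)=\alpha_td_t+\beta_t$. The pairs $(\alpha_t,\beta_t)$ are independent copies of a pair $(\alpha,\beta)$ with $\alpha\ge0$, $E\alpha=1$, $E\beta=0$ and $\alpha\underline d+\beta\ge0$. The function $D^{-1}$ is continuous and strictly decreasing.*

Nonnegativity of demand is the condition reached at the end of Section 3 of [3]. It allows $\underline d=0$. We write $W(d)=\alpha d+\beta$.

Shortages are backlogged, so $x_{t+1}=y_t-W_t(d_t)$. There is a fixed ordering cost $k\ge0$, a unit cost $c$, and a holding and shortage cost $h$. Let $\delta(z)=1$ for $z>0$ and $\delta(z)=0$ otherwise. Fix $0<\gamma\le1$. A policy $\pi$, possibly randomized and history dependent, earns from $x_1=x$ the $n$-period profit

$$V_n^\pi(x)=E\sum_{t=1}^n\gamma^{t-1}\big[p_tW_t(d_t)-k\delta(y_t-x_t)-c(y_t-x_t)-h(x_{t+1})\big].$$

Let $R(d)=dD^{-1}(d)$. For $\mu\in\{0,\gamma\}$ put $h^\mu(x)=h(x)+(1-\mu)cx$ and

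$$H^\mu(y,d)=R(d)-cd-Eh^\mu(y-W(d)),\qquad Q^\mu(y)=\max_dH^\mu(y,d).$$

**Assumption 2** *$R$ is concave, $h$ is convex, and $Q^\gamma$ is finite. Both $Q^\gamma(y)$ and $Q^0(y)$ tend to $-\infty$ as $|y|\to\infty$.*

Each $H^\mu$ is jointly concave, and $H^0-H^\gamma$ is affine. Hence each $Q^\mu$ is finite, concave and continuous, and has a maximum. The convex function $h^\mu$ is bounded below, since otherwise it would be monotone and so would $Q^\mu$. By Fatou's lemma, $H^\mu$ is upper semicontinuous. It may take the value $-\infty$. We abbreviate $H=H^\gamma$ and $Q=Q^\gamma$.

A *stationary $(s,S,p)$ policy* consists of numbers $s\le S$ and a Borel function $\mathbf d:\mathbb R\to[\underline d,\bar d]$. It sets $y_t=S$ if $x_t<s$ and $y_t=x_t$ otherwise, and it charges $p_t=D^{-1}(\mathbf d(y_t))$. We call a policy $\sigma$ *optimal* if, for every $x$ and every policy $\pi$,

$$\begin{aligned}\liminf_n V_n^\sigma(x)&\ge\limsup_n V_n^\pi(x)&&\text{when }\gamma<1,\\ \liminf_n V_n^\sigma(x)/n&\ge\limsup_n V_n^\pi(x)/n&&\text{when }\gamma=1.\end{aligned}\tag{1}$$

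This implies optimality in the sense of [3], where both sides are upper limits.

To eliminate the variable cost, define

$$J_n^\pi(x)=E\sum_{t=1}^n\gamma^{t-1}\big[H(y_t,d_t)-k\delta(y_t-x_t)\big].$$

**Lemma 1** *A stationary $(s,S,p)$ policy $\sigma$ is optimal if it satisfies (1) with $J$ in place of $V$.*

**Proof.** Substituting $y_t=x_{t+1}+W_t(d_t)$ in the variable cost turns the sum defining $V_n^\pi(x)$ into

$$cx+\sum_{t=1}^n\gamma^{t-1}\big[(p_t-c)W_t(d_t)-h^\gamma(x_{t+1})-k\delta(y_t-x_t)\big]-\gamma^ncx_{n+1}.$$

Absorbing the last term into period $n$ changes $h^\gamma$ to $h^0$ there. So the expectation exists in $[-\infty,\infty)$, and

$$V_n^\pi(x)\le cx+J_{n-1}^\pi(x)+\gamma^{n-1}\max Q^0 .$$

Under $\sigma$ we have $s\le y_n\le\max\{x,S\}$. Hence $Ex_{n+1}$ is bounded, and $V_n^\sigma(x)=cx+J_n^\sigma(x)+O(\gamma^n)$. ∎

## 3 Preliminaries

Let $\mathcal U$ be the set of upper semicontinuous functions $f:\mathbb R\to[-\infty,\infty)$ that are bounded above. For $f\in\mathcal U$ define

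$$Tf(y)=\max_d\big\{H(y,d)+\gamma Ef(y-W(d))\big\},\qquad Bf(x)=\sup_{y\ge x}\big\{Tf(y)-k\delta(y-x)\big\}.$$

We use a standard selection theorem [1, Proposition 7.33]: if $F$ is upper semicontinuous on $\mathbb R\times[\underline d,\bar d]$, then $\max_dF(y,d)$ is upper semicontinuous in $y$ and is attained by a Borel function of $y$. By Fatou's lemma it applies to $Tf$. Moreover,

$$Tf\le Q+\gamma\sup f,\tag{2}$$

so $Tf$ attains its maximum over $\mathbb R$. Both operators are monotone, and adding a constant $a$ to $f$ adds $\gamma a$ to $Tf$ and to $Bf$.

The *upper limit* of a sequence of functions $f_n$, uniformly bounded above, is

$$f(x)=\inf_{m\ge1}\ \sup\{f_n(x'):n\ge m,\ |x'-x|<1/m\}.$$

It belongs to $\mathcal U$, and $f(x)$ is the largest limit of a sequence $f_{n_j}(x_j)$ with $n_j\to\infty$ and $x_j\to x$.

**Lemma 2** *Let $f_n\in\mathcal U$ be uniformly bounded above, with upper limit $f$. Then the upper limit of $Bf_n$ is at most $Bf$. In particular, $B$ maps $\mathcal U$ into $\mathcal U$.*

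**Proof.** Suppose $n_j\to\infty$, $x_j\to x$ and $Bf_{n_j}(x_j)\to\ell>-\infty$. Choose $y_j\ge x_j$ and $d_j$ attaining $Bf_{n_j}(x_j)$ within $1/j$. By (2) the $y_j$ are bounded, so we may assume $(y_j,d_j)\to(y,d)$, where $y\ge x$. Since $H$ and $-\delta$ are upper semicontinuous, Fatou's lemma gives

$$\ell\le H(y,d)+\gamma Ef(y-W(d))-k\delta(y-x)\le Bf(x).$$

For the last assertion, take a constant sequence. ∎

**Definition 3.1** *A pair $(\phi,\rho)\in\mathcal U\times\mathbb R$ is a subsolution if $\phi$ is finite somewhere and*

$$\phi+\rho\le B\phi .$$

*It is normalized if $\max T\phi=\rho+k$.*

For any subsolution, the number $a=\max T\phi-\rho-k$ is finite, and

$$\big(\phi-a,\ \rho+(1-\gamma)a\big)\tag{3}$$

is a normalized subsolution. The next theorem is the heart of the proof.

**Theorem 3.1** *Under Assumptions 1 and 2, let $(\phi,\rho)$ be a normalized subsolution and let $S$ maximize $T\phi$. Then $\{y:Q(y)\ge\rho\}$ is an interval $[s,b]$ containing $S$, and there is $u\in\mathcal U$ such that*

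*(a) $\phi\le u\le k$, $u(S)=k$, and $u\ge0$ on $(-\infty,b]$;*

*(b) $u(x)=0$ for $x<s$;*

*(c) $u(x)+\rho\le Tu(x)$ for $x\ge s$.*

**Proof.** Put $g=T\phi-\rho$ and $\psi=B\phi-\rho$. Since $\max g=g(S)=k$,

$$\phi(x)\le\psi(x)=\max\Big\{g(x),\ \sup_{z>x}g(z)-k\Big\}\le\max\{g(x),0\}\le k.\tag{4}$$

By (2), $\rho+k=T\phi(S)\le Q(S)+k$. Thus $S$ lies in $\{Q\ge\rho\}$, which is a compact interval $[s,b]$ by Assumption 2. Define

$$u(x)=\begin{cases}\max\{\psi(x),0\}=\max\{g(x),0\},&x\le b,\\ \psi(x),&x>b.\end{cases}$$

Then $u\in\mathcal U$, because $\psi\in\mathcal U$ and $(-\infty,b]$ is closed. Part (a) follows from (4). Since $u\ge\phi$, we also have

$$Tu-\rho\ge g.\tag{5}$$

*Case 1: $x<s$.* Let $m=\sup_{y\le x}u(y)\in[0,k]$ and $\varepsilon=\rho-Q(x)>0$. Demand is nonnegative and $Q$ is nondecreasing to the left of $s$. So for $y\le x$,

$$g(y)\le Q(y)-\rho+\gamma m\le m-\varepsilon .$$

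Hence $m\le\max\{m-\varepsilon,0\}$, which forces $m=0$. This proves (b).

*Case 2: $s\le x\le b$.* Since $u\ge0$ on $(-\infty,b]$, we have $Tu(x)-\rho\ge Q(x)-\rho\ge0$. Together with (5), this gives (c).

*Case 3: $x>b$.* By (4) and (5), it suffices to show that $Tu(x)\ge T\phi(z)-k$ for each $z>x$. Let $d_z$ attain $T\phi(z)$ and let $d_b$ attain $Q(b)$. Write $x=\lambda z+(1-\lambda)b$ with $0<\lambda<1$, and put $d=\lambda d_z+(1-\lambda)d_b$. Since $H(z,d_z)<\rho\le H(b,d_b)$, concavity gives

$$H(x,d)\ge H(z,d_z).$$

Now compare the ending inventories $X=x-W(d)$ and $Z=z-W(d_z)$ for the same $(\alpha,\beta)$. As $W$ is affine and nonnegative,

$$X=\lambda Z+(1-\lambda)(b-W(d_b))\le\max\{Z,b\}.$$

If $X\le b$, then $u(X)\ge0\ge\phi(Z)-k$. If $X\le Z$, then (4) gives $u(X)\ge\sup_{y\ge Z}g(y)-k\ge\phi(Z)-k$. Therefore

$$Tu(x)\ge H(x,d)+\gamma Eu(X)\ge H(z,d_z)+\gamma E\phi(Z)-\gamma k\ge T\phi(z)-k.\qquad∎$$

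One may read $\rho$ as a target profit per period. Below $s$ the target cannot be met until an order is placed, so waiting gains nothing. On $[s,b]$ the target can be met without ordering. Above $b$, a suitable price allows any order to be postponed without loss.

## 4 Bounds

Let $\Gamma_n=1+\gamma+\dots+\gamma^{n-1}$. We first bound the profit of an $(s,S,p)$ policy from below.

**Lemma 3** *In the setting of Theorem 3.1, let $\sigma$ be the stationary $(s,S,p)$ policy whose function $\mathbf d$ attains the maximum in $Tu$. Then, for all $x$ and $n$,*

$$J_n^\sigma(x)\ge\rho\,\Gamma_n+u(x)-\gamma^nk .$$

**Proof.** By parts (a) and (b), $u(x_t)=u(y_t)-k\delta(y_t-x_t)$ whether or not an order is placed. Since $y_t\ge s$, part (c) gives

$$u(x_t)+\rho\le H(y_t,d_t)-k\delta(y_t-x_t)+\gamma E[u(x_{t+1})\mid x_t].$$

All terms are bounded above, so we may iterate to obtain $u(x)+\rho\Gamma_n\le J_n^\sigma(x)+\gamma^nEu(x_{n+1})$. Finally, $u\le k$. ∎

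Next we bound every policy from above. Let $\phi_0=0$ and $\phi_{n+1}=B\phi_n$. These functions lie in $\mathcal U$ by Lemma 2, and backward induction gives

$$J_n^\pi\le\phi_n\quad\text{for every policy }\pi.\tag{6}$$

Let $y^*$ maximize $Q$, and let $d^*(y)$ be a Borel maximizer of $H(y,\cdot)$. The *myopic policy* has $s=S=y^*$ and $\mathbf d=d^*$. It keeps $y_t$ between $y^*$ and $\max\{x,y^*\}$. Applying (6) to this policy, and using (2) for the upper bound, we get

$$\big(Q(\max\{x,y^*\})-k\big)\Gamma_n\le\phi_n(x)\le Q(y^*)\Gamma_n.\tag{7}$$

## 5 Discounted Profit Case

**Theorem 5.1** *Under Assumptions 1 and 2 with $0<\gamma<1$, a stationary $(s,S,p)$ policy is optimal.*

**Proof.** By (7), the $\phi_n$ are uniformly bounded above and their upper limit $\phi$ is finite. By Lemma 2, $(\phi,0)$ is a subsolution. Normalize it to $(\phi-a,(1-\gamma)a)$ as in (3), and take the policy $\sigma$ of Lemma 3. For every $x$ and $\pi$, Theorem 3.1(a) and (6) give

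$$\liminf_nJ_n^\sigma(x)\ge a+u(x)\ge\phi(x)\ge\limsup_n\phi_n(x)\ge\limsup_nJ_n^\pi(x).$$

Lemma 1 completes the proof. ∎

## 6 Average Profit Case

When $\gamma=1$ the functions $\phi_n$ may grow linearly, so we subtract suitable constants before taking the upper limit.

**Theorem 6.1** *Under Assumptions 1 and 2 with $\gamma=1$, a stationary $(s,S,p)$ policy is optimal.*

**Proof.** *Step 1: an upper bound.* Let $M_n=\sup\phi_n$. From $\phi_{m+n}=B^m\phi_n\le\phi_m+M_n$ we get $M_{m+n}\le M_m+M_n$. By Fekete's lemma on subadditive sequences, $M_n/n$ converges to $\rho=\inf_{n\ge1}M_n/n$, which is finite by (7). By (6),

$$\limsup_nJ_n^\pi(x)/n\le\rho\quad\text{for all }x\text{ and }\pi.\tag{8}$$

*Step 2: a subsolution with this $\rho$.* Put

$$e_n=M_n-n\rho\ge0,\qquad a_n=n\rho+\max_{j\le n}e_j,\qquad f_n=\phi_n-a_n\le0.$$

Since $a_{n+1}\ge a_n+\rho$, we have $f_{n+1}+\rho\le Bf_n$. By Lemma 2, the upper limit $\phi$ of the $f_n$ satisfies $\phi+\rho\le B\phi$.

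We check that $\phi$ is finite somewhere. The sequence $M_n-a_n=e_n-\max_{j\le n}e_j$ has a bounded subsequence: it is bounded if $(e_n)$ is bounded, and otherwise it vanishes infinitely often. Let $z_n$ maximize $T\phi_{n-1}$. Then $M_n=\phi_n(z_n)=T\phi_{n-1}(z_n)\le Q(z_n)+a_{n-1}$, so

$$M_n-a_n=f_n(z_n)\le Q(z_n)-\rho .$$

Along that subsequence the $z_n$ are therefore bounded, and $\phi$ is finite at any of their limit points.

Normalization (3) leaves $\rho$ unchanged. Lemma 3 now provides a stationary $(s,S,p)$ policy $\sigma$ and a number $b\ge S$ with

$$J_n^\sigma(x)\ge n\rho-k\quad\text{for }x\le b.\tag{9}$$

*Step 3: initial inventory above $b$.* Under $\sigma$ the inventory never leaves $(-\infty,b]$ once it is there. We may thus change the prices above $b$ without affecting (9), and we choose them so as to sell off the excess stock.

Suppose first that $H(y_0,d_0)$ is finite for some $y_0$ and some $d_0>0$. For $y>b$, reset $\mathbf d(y)=\frac12\big(d_0+d^*(2y-y_0)\big)$. By concavity,

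$$H(y,\mathbf d(y))\ge\tfrac12H(y_0,d_0)+\tfrac12Q(2y-y_0).$$

For a given initial level $x>b$, the right side is at least some constant $-C\le0$ on $[b,x]$. Let $\tau$ be the number of periods that start above $b$. Demand in these periods is at least $W_t\big((d_0+\underline d)/2\big)$. These variables are independent, identically distributed and nonnegative with positive mean, so $E\tau<\infty$. Applying (9) from period $\tau+1$ onward gives

$$J_n^\sigma(x)\ge n\rho-k-(C+|\rho|)E\tau .$$

With (8), (9) and Lemma 1, this proves that $\sigma$ is optimal.

In the remaining case, $H(y,d)$ is finite only for $d=0$. Then $\underline d=0$, and $W(0)=0$ because it is nonnegative with mean zero. A policy that ever uses $d_t>0$ with positive probability has $J_n=-\infty$ for large $n$. Any other policy has $y_t\ge x$ for all $t$, and hence $J_n(x)\le nQ(\max\{x,y^*\})$. The myopic policy comes within $k$ of this bound, so it is optimal by Lemma 1. ∎

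**Remark.** Both theorems also hold if an $(s,S,p)$ policy is required to set $y_t=S$ when $x_t=s$. For the myopic policy this changes nothing. If $u(s)=0$, the proof of Lemma 3 applies as written. If $u(s)>0$, then Theorem 3.1 gives, for $d=\mathbf d(s)$,

$$u(s)+\rho\le H(s,d)+\gamma P\{W(d)=0\}\,u(s).$$

Since $H(s,d)\le Q(s)=\rho$, this forces $\gamma=1$, $W(d)=0$ almost surely, and $H(s,d)=\rho$. Staying at $s$ then earns $\rho$ in every period. So (9) holds with $S$ and $b$ both replaced by $s$, and Step 3 applies.

## 7 Concluding Remarks

Theorems 5.1 and 6.1 together are the main theorem of Chen and Simchi-Levi [3], for every initial inventory level and the full demand model of Assumption 1. Demand distributions may be discrete, continuous or mixed, and no perturbation is needed when demand can vanish. We have not rederived the auxiliary results of [3] on symmetric $k$-concavity, the average profit optimality equation or the rate of convergence of the finite horizon profits, since optimality does not depend on them.

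The proof also indicates why the infinite horizon is better behaved than the finite one. In Case 1 of Theorem 3.1, the same function describes the present and the future, so the same supremum $m$ appears on both sides of the estimate. One number $\rho$ then determines the reorder point, as the left end of the interval $\{Q\ge\rho\}$. Over a finite horizon the two functions differ, and this argument is unavailable.
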